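# One Head per Jump: The Long-Window Limit of a Two-Layer Transformer on Padded In-Context Associative Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on in-context recall assemble their induction circuit one head at a time. Varre and Flammarion explained these stages in a model where the wiring is prescribed and the initialization vanishes. We show that a long attention window produces both the stages and the wiring from an initialization of order one.

We study population gradient flow on a two-layer attention-only transformer. The first layer has positional heads with window $W$. The second has a full, directly parameterized query–key matrix and attends to the responses. Keys are permutations or strings, responses are distinct, and pairs are separated by blanks embedded at zero.

For a fixed task and almost every Gaussian initialization, we identify the limiting dynamics in time $t/W$ as $W\to\infty$. The loss is a staircase, and at each jump exactly one head specializes to one new offset. For contiguous strings the order is forced, the jump times are explicit, and the super-diagonal query–key structure assumed in earlier work emerges. For permutations, every order has positive probability. If the strings contain a gap, learning stops at the gap until time at least $W^2/\log^5W$, for any fixed number of heads large enough to reach it.

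## 1 Introduction

The usual circuit for completing $[A][B][C][X]\cdots[A][B][C]$ has several first-layer heads, each copying a token from a fixed offset, and a second layer that compares the right pairs of heads. In experiments it forms piece by piece, with a plateau before each piece [Edelman et al., 2024, Varre et al., 2025]. A theory should say why interchangeable heads divide the offsets among themselves, in which order, and when.

Varre and Flammarion [2026] study these questions on a recall task whose keys are permutations. They assume a short window (their A0), a query–key matrix that links head $h-1$ to head $h$ through one scalar (A1), and a query representation frozen at its final value (A2). Under A1 and A2, each head is told in advance which offset to learn. Their result covering all stages also confines each head to its assigned direction and needs vanishing, well-separated initial scales. They leave open the removal of A1 for general initializations and of A2 along the trajectory.

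We drop A0, A1 and A2 together. The long window is what makes the rest tractable. An untrained head gives weight of order $1/W$ to each useful offset, so untrained heads move slowly and independently until one of them takes off. The winner removes the signal that attracted it before a rival can follow. A cross-layer conservation law then makes it so sharp that it cannot compete for a second offset.

Our setting differs from theirs in three further ways. We pad the prompt with blanks, use distinct responses under the cross-entropy loss, and train $Q^\top K$ as a single matrix.

**Contributions.** In this setting, with both layers trained jointly and $W\to\infty$, we:

1. derive the complete staircase, including head specialization, from almost every order-one initialization (Theorem 3.2);
2. determine the order and timing of the stages, and recover A1 and A2 as conclusions for contiguous strings (Corollary 3.3, Proposition 3.4);
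3. prove a nearly quadratic separation in training time between contiguous and gapped strings (Theorem 3.5).

### 1.1 Related works

**Induction heads.** Induction heads [Olsson et al., 2022] are provably learned under staged training [Nichani et al., 2024, Chen et al., 2024]. In the second of these works, the initialization assigns offsets to heads. Varre et al. [2025] show that partial circuits are nearly stationary. Muşat et al. [2026] find an invariant manifold of structured weights and observe empirically that it attracts. We start from unstructured weights and follow the trajectory between the partial circuits.

**Plateaus and context length.** The idea that diluted attention causes a plateau is due to earlier work. Zucchet et al. [2025] analyze it for one head in one layer. Muşat et al. [2025] obtain the emergence time in a three-parameter model of one induction head, and Baherwani et al. [2026] give experiments. We use the mechanism to obtain an exact limit with many heads and many jumps.

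**Incremental learning.** Head specialization has been analyzed in one-layer models [Yüksel et al., 2026, Sagitova et al., 2026], as has the sharpening of a softmax [Varre et al., 2026]. With two layers, each new head also changes what the query can see, which drives our results on order and gaps. The alternation of slow and fast phases follows Pesme and Flammarion [2023] and Kunin et al. [2025], who consider small initialization. We borrow the terms *dormant* and *active* from the latter.

## 2 Problem Setting

**Notation.** We write $[n]=\{1,\dots,n\}$, $[0]=\emptyset$ and $\Lambda=\log W$. Matrices carry the Frobenius inner product and norm. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $W$. They may depend on the task, the number of heads, the initialization and a fixed horizon for $t/W$.

### 2.1 In-context associative recall task

There are $V\ge2$ symbols, a finite set $\mathcal R$ of responses, and a blank. A key $\pi$ is a word of length $n$, and $\pi(j)$ is its $j$-th letter from the right. We consider two key sets $\mathcal K$.

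- **Permutations.** Here $V=n$ and $\mathcal K$ consists of all orderings of the symbols. Set $k=n-1$.
- **Strings.** Fix $\Omega\subseteq[n]$ containing $1$ and $n$. The keys are all words with symbols at the positions in $\Omega$ and blanks elsewhere. Let $k$ be the largest integer with $[k]\subseteq\Omega$. The task is *contiguous* if $\Omega=[n]$ and *gapped* otherwise.

Assume $|\mathcal R|\ge|\mathcal K|$. Draw an injection $f:\mathcal K\to\mathcal R$ and a query $q\in\mathcal K$, uniformly and independently. For each $\pi\in\mathcal K$ in turn, the prompt lists $W$ blanks, then $\pi$, then $f(\pi)$. It ends with $W$ blanks and $q$. The target is $f(q)$.

### 2.2 The model

Symbols and responses have one-hot embeddings $e_x$, and the blank has embedding $0$. The first layer has $H$ heads. Head $h$ has trainable logits $w^h\in\mathbb R^W$, with $W>n$, and gives weight $a^h_j=\operatorname{softmax}(w^h)_j$ to the token $j$ positions back. The head outputs are concatenated with a skip connection, indexed by $0$.

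The representations of the last token and of the response following $\pi$ are therefore

$$u^0=e_{q(1)},\quad u^h=\sum_{j<n}a^h_je_{q(j+1)},\qquad v^0_\pi=e_{f(\pi)},\quad v^h_\pi=\sum_{j\le n}a^h_je_{\pi(j)}. \tag{1}$$

The second layer has a query–key matrix $B=(B_{gh})_{0\le g,h\le H}$, all of whose entries are trained. As in assumption A3 of Varre and Flammarion [2026], it attends to the responses and copies them. Its scores, attention weights and cross-entropy loss are

$$\tilde s_\pi=\sum_{g,h}(u^g)^\top B_{gh}v^h_\pi,\qquad s=\operatorname{softmax}(\tilde s),\qquad \mathcal L=-\mathbb E\log s_q. \tag{2}$$

### 2.3 The final problem setup

The parameters $\theta=(w,B)$ follow $\dot\theta=-\nabla\mathcal L(\theta)$. The flow exists for all time because $\int\|\dot\theta\|^2\le\mathcal L(0)$.

**Assumption 2.1 (Initialization).** *The matrix $B(0)$ does not depend on $W$. For each head, $Wa^h_j(0)\to y^h_j\in(0,\infty)$ for $j\le n$, and $\sum_{j\le W}(Wa^h_j(0))^4=O(W)$.*

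By the law of large numbers, this holds almost surely when each head uses the first $W$ terms of an i.i.d. Gaussian sequence of any fixed variance.

Let $C$ equal $I_V-\mathbf 1\mathbf 1^\top/V$ on the symbol coordinates and $0$ elsewhere. For $g\ge0$ and $h\ge1$, define the *coupling*

$$b_{gh}=\langle B_{gh},C\rangle/(V-1).$$

We call $(y,b(0))$ the *initial data*.

## 3 Technical Results

**Sub-circuits.** Suppose that heads occupy the offsets in $J\subseteq[n]$. By (1), the second layer sees the key at the positions $J$ and the query at the positions

$$J^+=\{1\}\cup\{j+1:j\in J,\ j<n\}.$$

Set $D_{ij}(q,\pi)=\langle e_{q(i)},e_{q(j)}-e_{\pi(j)}\rangle$. The keys that pass every available comparison are the *survivors*

$$S_J(q)=\{\pi:D_{ij}(q,\pi)=0\text{ for all }(i,j)\in J^+\times J\}.$$

Call $J$ *admissible* if $|J|\le k$ for permutations, or if $J=[m]$ with $m\le k$ for strings. Then $L_J=\log|S_J(q)|$ does not depend on $q$. Let $s^J$ be the uniform distribution on $S_J(q)$, and let $G^J=\mathbb E\sum_\pi s^J_\pi D(q,\pi)\in\mathbb R^{n\times n}$.

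**The race.** The limiting dynamics is a finite-dimensional process in the time $\tau=t/W$. It starts from the initial data, with $T_0=0$ and $J_0=\emptyset$.

At stage $m$, each offset $j\in J=J_m$ has an *active* head $h_j$, and we put $h_0=0$. The other heads are *dormant*. A dormant head $h$ carries $y^h\in(0,\infty)^n$ and the couplings

$$c^h=\big((b_{h_{i-1}h})_{i\in J^+},\ (b_{hh_j})_{j\in J}\big).$$

Let $A$ have rows $A_l=\big((G^J_{il})_{i\in J^+},(G^J_{l+1,j})_{j\in J}\big)$ for $l\in[n]$, with $G^J_{n+1,j}=0$. The dormant heads evolve independently by

$$(y^h_l)'=(y^h_l)^2(Ac^h)_l,\qquad (V-1)(c^h)'=A^\top y^h. \tag{3}$$

All other couplings stay constant. The stage ends at the first time $T_{m+1}$ when some $y^h_j$ blows up. We then set $J_{m+1}=J\cup\{j\}$ and $h_j=h$, and the remaining variables carry over. The offset $j$ is new, since $A_l=0$ for $l\in J$.

Let $m_*=\min(H,k)$. The initial data are *regular* if, for every $m<m_*$:

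- $T_{m+1}$ is finite;
- the solution of exactly one head ceases to exist at $T_{m+1}$;
- for that head, $1/y^h$ tends to a finite vector with exactly one zero coordinate.

At stage $m_*$, either no head is dormant or $A=0$ (Appendix A), and we set $T_{m_*+1}=\infty$.

**Proposition 3.1.** *For both tasks and every $H$, Lebesgue-almost all initial data are regular.*

In particular, independent Gaussian logits and entries of $B(0)$, with fixed positive variances, give regular data almost surely.

### 3.1 A complete picture of the dynamics

Let $\mathcal E_J=J^+\times J$ for permutations and $\mathcal E_J=\{(j,j):j\in J\}$ for strings. Let $C^{ij}$ have $C$ in block $(h_{i-1},h_j)$ and zeros elsewhere. Put $\chi_{ij}=1$ if $i=j$ and $\chi_{ij}=-1$ otherwise.

**Theorem 3.2.** *Consider the model of Section 2 under Assumption 2.1, with regular initial data. Fix $m\le m_*$ and $\tau\in(T_m,T_{m+1})$, and let $J=J_m$. At time $t=\tau W$, as $W\to\infty$:*

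(a) ***Staircase:*** *$\mathcal L\to L_J$, and $s\to s^J$ on every prompt.*

(b) ***One head per offset:*** *For $j\in J$, $1-a^{h_j}_j\asymp1/\log^2W$. Every dormant head has $\max_l a^h_l\to0$, and $Wa^h_l\to y^h_l(\tau)$ for $l\le n$.*

(c) ***Block structure:*** *We have*
$$B=\sum_{(i,j)\in\mathcal E_J}\chi_{ij}\beta_{ij}C^{ij}+O(\sqrt{\log W}),\qquad -O(1)\le\beta_{ij}\le(1+o(1))\log W.$$
*For strings, $\beta_{jj}/\log W\to1$.*

**Sketch of proof.** Let $N_h=\frac12\sum_{g=0}^H(\|B_{gh}\|^2+\|B_{hg}\|^2)$ measure the second-layer weight attached to head $h$. At every parameter value,

$$\Big(\sum_{j>n}a^h_j\Big)\dot N_h=\sum_{j\le n}\dot w^h_j. \tag{4}$$

This identity plays the role of the conservation law of Varre and Flammarion [2026], and it needs no symmetry of the parameters.

Once a head has done its job, $N_h\asymp\Lambda^2$, and (4) forces its weights on the other offsets in $[n]$ down to $O(1/(W\Lambda^2))$. The gradient with respect to these weights is $O(\Lambda)$. Their logits therefore move at speed $O(1/(W\Lambda))$ and are frozen on the time scale $W$.

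Dormant heads follow (3) until one takes off. Convexity in $B$ then completes the jump in time $o(W)$ and also controls the unstructured part of $B$. See Appendix C.

**Order of learning.** For strings the race can be solved. Define

$$\Phi(c)=V\int_c^\infty e^{-(V-1)(u^2-c^2)/2}\,du.$$

**Corollary 3.3.** *For strings, under the hypotheses of Theorem 3.2, $J_m=[m]$ and $L_{J_m}=(|\Omega|-m)\log V$. For $1\le m\le m_*$,*

$$T_m-T_{m-1}=\min_{h\in[H]\setminus\{h_1,\dots,h_{m-1}\}}\frac{\Phi\big(b_{h_{m-1}h}(0)\big)}{y^h_m(0)}, \tag{5}$$

*and $h_m$ is the minimizer. For contiguous strings with $H\ge n$ and $\tau>T_n$, the loss tends to zero and $B/\log W\to\sum_{j=1}^nC^{jj}$.*

For strings, the data are regular exactly when each minimizer in (5) is unique. After relabeling the heads, the limit of $B/\log W$ is the super-diagonal matrix of A1, and Theorem 3.2(b) gives the query representation of A2.

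The initialization thus chooses which head learns an offset, but it cannot change the order of the offsets. If $B(0)=0$, offset $m$ goes to the unused head with the largest initial weight $a$ on it. The preceding plateau lasts $(1+o(1))V\sqrt{\pi/(2V-2)}\,/a$.

**Proposition 3.4.** *For permutations with $H\ge k$ and regular data, the limiting loss reaches zero after exactly $k$ strict drops. Every sequence of $k$ distinct offsets in $[n]$ is the order of learning for a set of initial data of positive measure.*

The order $1,2,\dots$ gives the levels $\log(n-m)!$ of the usual partial matching circuits. Other orders give a different kind of head. A head at $j\notin J^+$ cannot yet see $q(j)$. It works by *exclusion*, rejecting keys whose $j$-th letter appears at a visible position of the query.

**Gaps.** The query sees position $l>1$ only through a head at offset $l-1$. If position $l-1$ is blank, such a head is useless on its own, and the race stalls.

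**Theorem 3.5.** *Consider gapped strings with $H\ge k$, under Assumption 2.1 and with regular data. For every $\tau>T_k$,*

$$\sup_{\tau W\le t\le W^2/\log^5W}\big|\mathcal L(t)-(|\Omega|-k)\log V\big|\longrightarrow0.$$

With $H\ge n$, the model can approach zero loss on every string task, using one head per offset. It learns the contiguous task in time $\Theta(W)$. Blanking one interior letter shrinks the key set, yet raises the training time to at least $W^{2-o(1)}$.

**Remark 3.6 (One head would suffice).** Geometric attention profiles can encode several tokens at once [Rajaraman et al., 2024]. For permutations, take $a^1_j=\kappa2^{-j}$ for $j\le n$, $B_{01}=\lambda\kappa C$ and $B_{11}=\lambda C$, with the other blocks zero. The rearrangement inequality gives $\mathcal L\to0$ as $\lambda\to\infty$. The use of $k$ heads is therefore an effect of training.

**Remark 3.7 (Dot-product loss).** Varre and Flammarion [2026] draw $f$ uniformly among all maps and minimize one minus the probability of the target. Suppose that initially $B_{gh}=b_{gh}C$ for $h\ge1$ and $B_{g0}=0$. Symmetry preserves this form, and on it their loss equals $(1-1/|\mathcal R|)(1-e^{-\mathcal L})$. The flow traces the same curve as ours, with plateau $m$ stretched by the factor $e^{L_{J_m}}/(1-1/|\mathcal R|)$.

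### 3.2 Limitations and conclusion

**Limitations.** The task and $H$ are fixed as $W\to\infty$, and some errors decay only logarithmically. Blanks dilute attention but add no noise, so random text in the window is not covered. Nor are separate matrices $Q$ and $K$, trained values, a second-layer softmax over all positions, or stochastic gradients. Theorem 3.5 is a lower bound, and we do not prove a matching upper bound.

**Conclusion.** In this model, a long window is enough to produce stage-wise learning. It yields the specialization of the heads, the wiring between them and the length of every plateau on the time scale $W$.

## A Computations of the Sub-circuits and Derivatives

Throughout, $J$ is admissible. By definition, $G^J$ vanishes on $J^+\times J$.

**Strings.** For $J=[m]$, the survivors are the keys that agree with $q$ on $[m]$. Hence $G^J$ is diagonal, with entries $1-1/V$ on $\Omega\setminus[m]$ and zeros elsewhere. If $m<k$, the only nonzero entry of $A$ is $G^J_{m+1,m+1}$, in row $m+1$. If $m=k$, then $A=0$.

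**Permutations.** Write $\pi=q\circ\sigma$, so that $D_{ij}=\mathbb 1\{i=j\}-\mathbb 1\{\sigma(j)=i\}$. A key survives exactly when $\sigma(j)=j$ on $J\cap J^+$ and $\sigma(j)\notin J^+$ on $J\setminus J^+$. The rows and columns of $G^J$ sum to zero, and $G^J_{1j}=0$ for $j\in J$. Therefore $\mathbf 1^\top A=0$.

Let $j_*=\min([n]\setminus J)$, which lies in $J^+$.

- If $|J|<k$, the transposition $(j_*\,l)$ survives for every $l\notin J\cup\{j_*\}$. So $G^J_{j_*l}\ne0$, and thus $A_l\neq0$, for all $l\notin J$, including $l=j_*$.
- If $|J|=k$, a survivor fixes every point other than $j_*$ and $j_*+1$. When $j_*<n$, it also fixes $j_*+1$, the only point outside $J^+$. So $S_J(q)=\{q\}$ and $A=0$.

**Two facts common to both tasks.**

**(F1)** On $\mathcal E_J$, $\chi_{ij}D_{ij}=|D_{ij}|\in\{0,1\}$. A key survives exactly when $D$ vanishes on $\mathcal E_J$.

**(F2)** For each $j\in J$ there is a *witness*: a key $\pi\notin S_J(q)$ that agrees with $q$ on $J\setminus\{j\}$. For strings, change letter $j$. For permutations, swap letters $j$ and $j_*$.

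**Derivatives.** We regard $\mathcal L(B,a)$ as a function of unconstrained vectors $a^h$. It is convex in $B$. Put $\tilde a^0=(1,0,\dots,0)\in\mathbb R^n$ and $\tilde a^g=(0,a^g_1,\dots,a^g_{n-1})$ for $g\ge1$. Define

$$M_{ij}=\sum_{g\ge0,h\ge1}\tilde a^g_ib_{gh}a^h_j,\qquad G=\mathbb E\sum_\pi s_\pi D,\qquad \mathrm{KL}_J=\mathbb E\,\mathrm{KL}(s^J\|s).$$

Let $\varphi^h_l=-\partial\mathcal L/\partial a^h_l$ and $\bar\varphi^h=\sum_la^h_l\varphi^h_l$. By (1) and (2), $\varphi^h_l=0$ for $l>n$ and $\|\varphi^h\|\lesssim\sqrt{N_h}$.

**Lemma A.1.** *We have $\dot N_h=\bar\varphi^h$, identity (4), and*

$$\mathcal L=L_J+\mathrm{KL}_J-\langle G^J,M\rangle, \tag{6}$$

$$\dot w^h_l=a^h_l(\varphi^h_l-\bar\varphi^h),\qquad (V-1)\dot b_{gh}=\sum_{i,j\le n}\tilde a^g_iG_{ij}a^h_j, \tag{7}$$

$$G=G^J+O(\sqrt{\mathrm{KL}_J}),\qquad \varphi^h_l=\frac{\partial\langle G^J,M\rangle}{\partial a^h_l}+O(\|B\|\sqrt{\mathrm{KL}_J}). \tag{8}$$

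*Proof.* Equation (7) is the chain rule, using

$$-\nabla_{B_{gh}}\mathcal L=\mathbb E\sum_\pi s_\pi u^g(v^h_q-v^h_\pi)^\top.$$

Scaling $a^h$ has the same effect as scaling block row $h$ and block column $h$ of $B$. Differentiating this symmetry gives $\dot N_h=\bar\varphi^h$. Summing the first part of (7) over $l\le n$ then gives (4).

For (6), average $-\log s_q=-\log s_\pi-(\tilde s_q-\tilde s_\pi)$ over $\pi\sim s^J$ and over the prompt. The first term gives $L_J+\mathrm{KL}_J$. In the second, the blocks $B_{g0}$ contribute nothing after averaging over $f$. The matrix

$$\mathbb E\sum_\pi s^J_\pi e_{q(i)}(e_{q(j)}-e_{\pi(j)})^\top$$

is invariant under relabeling the symbols, has zero row sums, and has trace $G^J_{ij}$. It therefore equals $G^J_{ij}C/(V-1)$, which proves (6).

Finally, $\partial\,\mathrm{KL}_J=\mathbb E\sum_\pi(s_\pi-s^J_\pi)\,\partial\tilde s_\pi$. So (8) follows from (6) and Pinsker's inequality. ∎

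## B Technical Lemmas

Write $x^h_l=e^{w^h_l}$, and shift the logits so that $\sum_lx^h_l(0)=W$. Put $Z_h=\sum_lx^h_l$ and $P_h=\sum_{l>n}x^h_l$. Assumption 2.1 gives $\max_lx^h_l(0)\lesssim W^{1/4}$ and $\sum_lx^h_l(0)^2\lesssim W$.

Fix an admissible $J$ and distinct heads $(h_j)_{j\in J}$. A pair $(h,l)$ with $l\le n$ is *unselected* unless $l\in J$ and $h=h_l$. The flow is *$K$-tame for $J$* on an interval if $x^h_l\le K$ there for all unselected pairs. We omit $K$ when it is some constant independent of $W$.

Put

$$\alpha_0=1,\qquad\alpha_j=a^{h_j}_j,\qquad\mu_{ij}=\alpha_{i-1}\alpha_j,\qquad\beta_{ij}=\chi_{ij}b_{h_{i-1}h_j}.$$

Let $\Pi$ be the orthogonal projection onto the span of the $C^{ij}$ with $(i,j)\in\mathcal E_J$. Thus $\Pi B=\sum_{\mathcal E_J}\chi_{ij}\beta_{ij}C^{ij}$.

**Lemma B.1 (A priori bounds).** *Fix $K$ and $\bar\tau$. Suppose that the flow is $K$-tame for $J$ on $[0,\bar t]$, with $\bar t\le\bar\tau W$. Then for large $W$, uniformly on this interval, $\|B\|\lesssim\Lambda$ and:*

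(i) *For $l>n$, $x^h_l=(1+o(1))x^h_l(0)$. In particular, $P_h\sim W$.*

(ii) *For $j\in J$ and $h=h_j$, the ratio $r=x^h_j/P_h$ satisfies $N_h=r+\log r+O(\Lambda)$. If $N_h\gtrsim\Lambda^2$, then $Z_h\asymp W\Lambda^2$ and $1-\alpha_j\asymp\Lambda^{-2}$.*

(iii) *We have $\|B-\Pi B\|\lesssim\sqrt\Lambda$, and*
$$\tilde s_q-\tilde s_\pi=\sum_{(i,j)\in\mathcal E_J}\mu_{ij}\beta_{ij}|D_{ij}|+O(\sqrt\Lambda). \tag{9}$$

(iv) *For $(i,j)\in\mathcal E_J$, $\beta_{ij}$ decreases by at most $O(1)$ over any subinterval, and $\beta_{ij}\le(1+o(1))\Lambda$.*

*Proof.* We work up to the first time when $\|B\|=2n\sqrt V\Lambda$. Items (iii) and (iv) give $\|B\|\le(1+o(1))n\sqrt V\Lambda$, so this time is never reached.

(i) For $l>n$, (7) gives $\frac d{dt}(1/x^h_l)=\dot N_h/Z_h$. Also $\int\|\dot B\|\le\sqrt{\bar t\mathcal L(0)}\lesssim\sqrt W$. While $P_h\ge W/2$, the change in $1/x^h_l$ is therefore $O(\Lambda/\sqrt W)$. Since $x^h_l(0)\lesssim W^{1/4}$, the relative change is $o(1)$, and $P_h\ge W/2$ persists.

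(ii) Drop the index $h$. By (4), $\dot w_j=(P/Z)\dot N-\sum_{l\le n,\,l\ne j}\dot w_l$. Hence

$$\frac d{dt}\Big(w_j+\frac{x_j}P\Big)=\frac{P+x_j}Z\dot N-\frac{P+x_j}P\sum_{l\le n,\,l\ne j}\dot w_l-\frac{x_j\dot P}{P^2}.$$

Here $Z-P-x_j\le nK$, each $\dot w_l$ in the sum is $O(\|\varphi\|/Z)$, and $|\dot P|=|\bar\varphi|\sum_{l>n}x_l^2/Z\lesssim W\|\varphi\|/Z$. It follows that

$$\Big|\frac d{dt}(N-w_j-r)\Big|\lesssim\|\varphi\|/W. \tag{10}$$

Integrate, using $\|\varphi\|\lesssim\Lambda$ and $w_j=\log r+\Lambda+o(1)$. If $N\gtrsim\Lambda^2$, this forces $r\sim N\asymp\Lambda^2$, which gives the last claim. In all cases $N\lesssim\Lambda+r$ and $Z\ge P(1+r)$, so

$$\sqrt N/Z\lesssim\sqrt\Lambda/W. \tag{11}$$

(iii) Let $a^\circ$ be $a$ with its unselected weights set to zero. We claim that $\nabla_B\mathcal L(\Pi B,a^\circ)$ lies in the range of $\Pi$.

The blocks $(g,0)$ vanish on averaging over $f$. Among the other blocks, only $(h_{i-1},h_j)$ with $(i,j)\in J^+\times J$ can have nonzero features on both sides. These blocks are multiples of $C$, by the symmetry used in Lemma A.1. For strings, the attention is a product over positions, so $(q(j),\pi(j))$ is independent of $q(i)$ for $i\ne j$. The blocks with $i\ne j$ then have zero trace and vanish. This proves the claim.

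The gradient of a convex function is monotone. Together with the claim, this gives

$$\frac d{dt}\frac12\|B-\Pi B\|^2\le\|\nabla_B\mathcal L(\Pi B,a)-\nabla_B\mathcal L(\Pi B,a^\circ)\|\,\|B-\Pi B\|.$$

Passing from $a^\circ$ to $a$ changes the features by $O(1/W)$ and the scores by $O(\sum_{j\in J}\sqrt{N_{h_j}}/Z_{h_j})$. By (11), the first factor on the right is $O(\sqrt\Lambda/W)$. Integrating proves the bound on $B-\Pi B$, and (9) follows from (F1).

(iv) By (7) and (F1),

$$(V-1)\dot\beta_{ij}=\mu_{ij}\,\mathbb E\sum_\pi s_\pi|D_{ij}|+O(1/W). \tag{12}$$

This proves the first claim and shows that $\beta_{ij}\ge-O(1)$.

Fix $\eta>0$. Whenever $\beta_{ij}\ge(1+\eta)\Lambda$, item (ii) gives $\mu_{ij}=1-o(1)$. Then (9) gives $s_\pi\le1/W$ for every key with $D_{ij}\ne0$, so $\dot\beta_{ij}=O(1/W)$. Hence $\beta_{ij}\le(1+\eta)\Lambda+O(1)$. ∎

The next lemma is the standard comparison argument for convex losses, used for instance by Ji and Telgarsky [2019]. It remains valid while the heads move.

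**Lemma B.2.** *Let $B^*$ be fixed, and suppose that $\mathcal L(B^*,a(t))\le L^*$ on $[t',t'']$. Then*

$$\tfrac12\|B(t'')-B^*\|^2+(t''-t')\big(\mathcal L(t'')-L^*\big)\le\tfrac12\|B(t')-B^*\|^2.$$

*Proof.* Convexity gives $\frac d{dt}\frac12\|B-B^*\|^2\le\mathcal L(B^*,a)-\mathcal L(B,a)$. Integrate, and use that the loss is nonincreasing. ∎

## C Proofs of Main Results

### C.1 Proof of Theorem 3.2

The *dormant variables* are the $x^h_l$ with $l\le n$ and $h$ dormant, together with the couplings that involve a dormant head. We prove by induction on $m\le m_*$ that there are times $t_m$, with $t_m/W\to T_m$, such that:

- the flow is tame for $J_m$ on $[0,t_m]$;
- $\mathcal L(t_m)\le L_{J_m}+W^{-1/4}$;
- the dormant variables at $t_m$ converge to those of the race at $T_m$.

We use the following observation twice. Under tameness, unselected logits have speed $O(\Lambda/W)$ and couplings of dormant heads have speed $O(1/W)$. Over a time $\sqrt W$ they move by $o(1)$, so $K$-tameness extends to $2K$-tameness.

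For $m=0$, take $t_0=\sqrt W$. The observation gives the first and third properties. Lemma B.2 with $B^*=0$ gives the second.

Now assume the three properties for some $m<m_*$. Write $J=J_m$ and $J'=J_{m+1}=J\cup\{p\}$, so that $h_p$ is the next winner. Put $\delta=1/50$ and $\alpha=a^{h_p}_p$.

**Step 1: active heads stay saturated.** At time $t_m$, the entries of $M$ outside $J^+\times J$ are $O(\Lambda/W)$. So (6) gives $\mathrm{KL}_J\lesssim W^{-1/4}$. The number of prompts does not depend on $W$, so Pinsker's inequality gives $s_\pi/s_q\lesssim W^{-1/8}$ for all $\pi\notin S_J(q)$.

Apply (9) to the witness for $j\in J$. It shows that $\beta_{ij}\gtrsim\Lambda$ for some $(i,j)\in\mathcal E_J$. By Lemma B.1(iv), this persists on any horizon $O(W)$ on which the flow is tame for $J$ or $J'$. Lemma B.1(ii) and (7) then give

$$1-\alpha_j\asymp\Lambda^{-2},\qquad|\dot w^{h_j}_l|\lesssim\frac1{W\Lambda}\quad(j\in J,\ l\le n,\ l\ne j). \tag{13}$$

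In particular, the unselected logits of active heads move by $o(1)$.

**Step 2: the plateau.** By regularity, the losers' solutions of (3) extend to $T_{m+1}+\eta$ for some $\eta>0$. Choose $K$ larger than twice each of the following:

- the previous tameness constant;
- the losers' coordinates $y^h_l$ on $[T_m,T_{m+1}+\eta]$;
- the winner's coordinates $y^{h_p}_l$, for $l\ne p$, on $[T_m,T_{m+1})$.

Let $t'$ be the first time after $t_m$ when $\alpha=W^{-\delta}$, or some $x^h_l$ unselected for $J'$ reaches $K$, or $t=(T_{m+1}+\eta)W$. Lemma B.1 applies to $J'$ on $[0,t']$.

On $[t_m,t']$, every head $h$ dormant at stage $m$ has $\nu_h:=\sum_{l\le n}a^h_l\lesssim W^{-\delta}$ and $Z_h\sim W$. By (6) and monotonicity of the loss, $\mathrm{KL}_J\lesssim\Lambda W^{-\delta}$. Inserting this, (13) and $\|B\|\lesssim\Lambda$ into (7) and (8) yields, uniformly,

$$\dot w^h_l=a^h_l\big((Ac^h)_l+o(1)\big),\qquad(V-1)\dot c^h=\sum_{l\le n}a^h_lA_l^\top+o(\nu_h). \tag{14}$$

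The other couplings of $h$ have speed $O(W^{-\delta}\nu_h)$.

In the time $t/W$ and the variables $(x^h,c^h)$, equation (14) is (3) up to an error that vanishes on bounded sets. By Grönwall's inequality, the losers track the race until $t'$. The winner tracks it until $\min(t',\tau_0W)$, for any fixed $\tau_0<T_{m+1}$. Together with (13), this shows that $t'>\tau_0W$ for large $W$.

**Step 3: take-off.** Drop the winner's index. System (3) conserves $\frac{V-1}2\|c\|^2-\sum_l\log y_l$. By regularity, as $\tau_0\uparrow T_{m+1}$ we have $Y:=y_p(\tau_0)\to\infty$ and $\|c(\tau_0)\|\asymp\sqrt{\log Y}$. Moreover,

$$(V-1)c(\tau_0)=A_p^\top\int_{T_m}^{\tau_0}y_p\,d\tau+O(1).$$

So $A_p\ne0$ and $(Ac(\tau_0))_p\to\infty$.

Fix $\tau_0$ close to $T_{m+1}$, and use the clock $\zeta=\int_{\tau_0W}^t\alpha$. While $x_p\ge Y/2$ and $t\le t'$, (14) becomes

$$\frac{dw_p}{d\zeta}=(Ac)_p+o(1),\qquad(V-1)\frac{dc}{d\zeta}=A_p^\top+O(1/Y)+o(1),$$

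with constants independent of $\tau_0$. For large $Y$ and then large $W$, the quantity $(Ac)_p$ starts above $2$ and increases. Hence

$$x_p\ge Ye^\zeta/2,\qquad\|c\|\lesssim\sqrt{\log Y}+\zeta.$$

Since $dt=Z\,d\zeta/x_p$, we get $t'-\tau_0W\lesssim W/Y$. For $l\le n$ with $l\ne p$, we have $|dw_l/d\zeta|\lesssim(1+\|c\|)/x_p$. These logits therefore move by $O(\sqrt{\log Y}/Y)$.

For large $Y$, this rules out the second and third stopping conditions, so $\alpha(t')=W^{-\delta}$. Letting $W\to\infty$ and then $\tau_0\uparrow T_{m+1}$ gives $t'/W\to T_{m+1}$.

Consider the last unit increase of $w_p$ before $t'$. During it, $\alpha\gtrsim W^{-\delta}$. The clock advances by $\gtrsim1/\Lambda$, because $dw_p/d\zeta\lesssim\Lambda$. Also $-d\mathcal L/d\zeta\ge\|\dot c\|^2/\alpha\gtrsim\alpha$. The loss thus drops by $\gtrsim W^{-\delta}/\Lambda$, which dominates $W^{-1/4}$. Consequently,

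$$L_J-\mathcal L(t)\gtrsim W^{-\delta}/\Lambda\qquad\text{for all }t\ge t'. \tag{15}$$

**Step 4: the jump.** Put $t_{m+1}=t'+\sqrt W$. By the initial observation, the flow is tame for $J'$ until $t_{m+1}$, and the remaining dormant variables have the required limits.

On $[t',t_{m+1}]$, (6) gives

$$L_J-\mathcal L\le\langle G^J,M\rangle\lesssim\Lambda(\alpha+1/W).$$

With (15), this shows that $\alpha\ge W^{-2\delta}$. With (13), it follows that $\mu_{ij}\ge W^{-4\delta}$ on $\mathcal E_{J'}$.

Take $B^*=W^{5\delta}\sum_{\mathcal E_{J'}}\chi_{ij}C^{ij}$. By (F1), at $(B^*,a(t))$ the difference $\tilde s_q-\tilde s_\pi$ is $O(W^{5\delta-1})$ on $S_{J'}(q)$ and at least $W^\delta-o(1)$ elsewhere. So $\mathcal L(B^*,a(t))\le L_{J'}+O(W^{5\delta-1})$. Lemma B.2 gives

$$\mathcal L(t_{m+1})\le L_{J'}+O(W^{10\delta-1/2})\le L_{J'}+W^{-1/4}.$$

This completes the induction.

**Step 5: conclusions.** For $m=m_*$ the race is constant, and Steps 1 and 2 apply on any fixed horizon with $J'=J$ and no winner. For every $m\le m_*$ and $\tau\in(T_m,T_{m+1})$, the flow is therefore tame for $J_m$ on $[0,\tau W]$, and the dormant variables track the race.

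Part (a) follows from (6), the bound $\mathcal L\le L_J+W^{-1/4}$ and $\langle G^J,M\rangle=O(\Lambda/W)$. Part (b) follows from (13), Step 2 and Lemma B.1(i). Lemma B.1(iii) and (iv) give (c), except for the lower bound on $\beta_{jj}$ for strings.

Suppose that $\beta_{jj}(\tau W)\le(1-\eta)\Lambda$ along a subsequence, with $\eta\in(0,1)$. Then the same bound holds on $[t_m,\tau W]$, up to $O(1)$. Since $s_q\gtrsim1$, applying (9) to the witness and using (12) gives $\dot\beta_{jj}\ge W^{-1+\eta/2}$ there. The interval has length $\asymp W$, which contradicts $\|B\|\lesssim\Lambda$. ∎

### C.2 Proof of Theorem 3.5

Let $J=[k]$ and $\hat t=\tau W$. By Section C.1, the flow is $K$-tame for $J$ on $[0,\hat t]$, and $\mathcal L(\hat t)\le L_J+W^{-1/4}$. Put $B^*=8\Lambda\sum_{j\le k}C^{jj}$.

Continue the flow from $\hat t$ while $t\le W^2/\Lambda^5$ and the following conditions hold:

1. $\|B-B^*\|\le\|B(\hat t)-B^*\|+1$;
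2. every unselected $x^h_l$ is at most $2K$;
3. every $x^h_l$ with $l>n$ is within a factor $2$ of its initial value;
4. $\alpha_j\ge1/2$ for $j\in J$.

The matrix $G^J$ is supported on diagonal entries $(l,l)$ with $l\ge k+2$. Every monomial of $\langle G^J,M\rangle$ therefore contains *two* unselected weights. So this quantity is $O(\Lambda/W^2)$, and its derivatives in $a$ are $O(\Lambda/W)$. By (6),

$$L_J-O(\Lambda/W^2)\le\mathcal L\le L_J+W^{-1/4}. \tag{16}$$

It remains to show that none of the four conditions can fail.

*Condition 1.* At $(B^*,a)$, the non-survivors have total attention $O(W^{-2})$, and the survivors' scores differ by $O(\Lambda/W)$. The divergence among survivors is quadratic in these differences, so $\mathrm{KL}_J\lesssim\Lambda^2/W^2$ there. Hence $\mathcal L(B^*,a)\le L_J+O(\Lambda^2/W^2)$. Lemma B.2, (16) and (6) give, along the flow,

$$\|B(t)-B^*\|^2\le\|B(\hat t)-B^*\|^2+o(1),\qquad\mathrm{KL}_J(t)\lesssim\frac{\Lambda^2}{t-\hat t}.$$

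*Condition 2.* By (8), every head has $\|\varphi^h\|\lesssim\Lambda/W+\Lambda^2(t-\hat t)^{-1/2}$. Thus

$$\frac1W\int_{\hat t}^t\|\varphi^h\|\lesssim\Lambda^{-1/2}. \tag{17}$$

The unselected logits therefore move by $o(1)$.

*Condition 3.* The loss drops by $O(1)$ before time $\hat t+W$ and by $O(\Lambda^2/W)$ afterwards. Cauchy–Schwarz on the two intervals gives $\int_0^t\|\dot B\|\lesssim\sqrt W$. The proof of Lemma B.1(i) applies unchanged.

*Condition 4.* By (10) and (17), Lemma B.1(ii) continues to hold. Since $\mathrm{KL}_J\lesssim W^{-1/4}$, the witness for $j$ has $\tilde s_q-\tilde s_\pi\gtrsim\Lambda$ for every $f$. Averaging over $f$ removes the blocks $B_{g0}$. The witness differs from $q$ only at position $j$, so what remains is $O(\sqrt{N_{h_j}}+\Lambda/W)$. Hence $N_{h_j}\gtrsim\Lambda^2$ and $\alpha_j=1-o(1)$.

All four conditions hold strictly, so (16) is valid up to $W^2/\Lambda^5$. ∎

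## D The Limiting System

### D.1 Proof of Corollary 3.3

At stage $m-1$, the only moving variables of a dormant head $h$ are $y=y^h_m$ and $c=b_{h_{m-1}h}$. Neither has moved in an earlier stage. By Appendix A, they satisfy

$$y'=(1-1/V)\,cy^2,\qquad c'=y/V.$$

Hence $y=y_0e^{(V-1)(c^2-c_0^2)/2}$, where $(y_0,c_0)$ are their initial values. Blow-up occurs after time $\int_{c_0}^\infty V\,dc/y=\Phi(c_0)/y_0$. This proves (5), and the rest follows from Theorem 3.2. ∎

### D.2 Proof of Proposition 3.1

Fix a stage with $|J|<k$ and one dormant head. With $z=1/y$ coordinatewise, (3) reads

$$z'=-Ac,\qquad(V-1)c'=A^\top z^{-1}.$$

This field is divergence-free, so its flow preserves volume. Let $T$ be the lifetime of the solution.

We first show that, almost everywhere, $T<\infty$ and $z$ has a limit with exactly one zero coordinate. For strings this follows from Section D.1. For permutations, $A\ne0$ and $\mathbf 1^\top A=0$. So $\sum_lz_l$ is conserved, as is

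$$E=\tfrac{V-1}2\|c\|^2+\sum_l\log z_l.$$

*Finite lifetime.* Take two global solutions $(z,c)$ and $(\hat z,\hat c)$ with the same $z(0)$ and the same component of $c(0)$ in $\ker A$. Then $X=\int_0^\tau(c-\hat c)$ lies in $(\ker A)^\perp$, and $AX=\hat z-z$ is bounded. So $X$ is bounded. Moreover,

$$(V-1)\langle X,X''\rangle=\langle\hat z-z,\ z^{-1}-\hat z^{-1}\rangle\ge0.$$

Thus $\|X\|^2$ is convex and bounded on $[0,\infty)$, and it vanishes at $0$. It is identically zero, so the solutions coincide. Since $A\ne0$, Fubini's theorem shows that $\{T=\infty\}$ is null.

*A single offset.* We use a volume argument in the spirit of Aizenman [1978]. On each invariant set $\{\sum_lz_l\le\rho,\ E\le\rho\}$, we have $\|c\|^2\lesssim1+\sum_l|\log z_l|$. The function

$$F=\|c\|^3+\sum_{l\ne l'}(z_l+z_{l'})^{-3/2}$$

is therefore integrable on that set. By volume preservation and Tonelli's theorem, $\int_0^TF\,d\tau<\infty$ for almost every starting point with $T<\infty$.

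For such a point, $z$ converges at $T$. Some coordinate of the limit is zero, since otherwise the solution would extend. If two coordinates vanished, Hölder's inequality would give

$$z_l+z_{l'}\lesssim\int_\tau^T\|c\|\lesssim(T-\tau)^{2/3}.$$

Then $F\gtrsim1/(T-\tau)$, a contradiction.

*No ties.* For either task and $0<\tau'<\tau$, the flow maps $\{T=\tau\}$ injectively into $\{T=\tau'\}$ and preserves volume. Uncountably many disjoint sets cannot all have positive measure, so $\{T=\tau\}$ is null. By Fubini's theorem, two heads have equal lifetimes only on a null set.

*Successive stages.* Fix the winner's variables, which determine the length of the stage and the new offset. The variables carried to the next stage are then obtained from their starting values by a volume-preserving injection. Null sets thus pull back to null sets. There are finitely many sequences of winners and offsets, so the proposition follows. ∎

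### D.3 Proof of Proposition 3.4

By Appendix A, $L_{J_k}=0$. Apply (F2) to $J_{m+1}$ and its newest offset. The witness survives for $J_m$ but not for $J_{m+1}$, so every drop is strict.

Now fix distinct offsets $j_1,\dots,j_k$. We arrange for head $m$ to take offset $j_m$. Row $j_m$ of the matrix $A$ for $\{j_1,\dots,j_{m-1}\}$ is nonzero. Choose the couplings of head $m$ with $0,\dots,m-1$ so that $(Ac^m)_{j_m}>3$. Different values of $m$ involve different couplings, so these inequalities hold on a bounded open set of $b$.

For large $Y$, take $y^m_{j_m}$ within a factor $2$ of $Y_m=Y^{k+1-m}$, and all other coordinates of $y$ in $(1,2)$. At stage $m-1$, apply the take-off estimate of Step 3 in Section C.1 directly to (3). It shows that head $m$ blows up at offset $j_m$ within time $O(1/Y_m)$.

The other dormant heads have $y\lesssim Y_m/Y$. Their couplings and the logarithms of their $y$-coordinates therefore change by $O(1/Y)$ during this stage. By induction, the prescribed order occurs on a nonempty open set. By Proposition 3.1, almost every point of this set is regular. ∎
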